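# Loss of phase volume for vector-valued Lagrangians

Claude

*Autonomous unpublished manuscript*

The Euler-Lagrange equation is studied for a smooth, time-periodic, regular Lagrangian with $n$ degrees of freedom, taking values in a real Banach space of dimension $k\le\infty$. Liouville's theorem is shown to hold for all such Lagrangians exactly when $n\le 2$ or $k=1$. In the other cases, the exponential rate at which volume is lost in a compact forward-invariant set is at most $\min(k,n-1)-1$ times the topological entropy, and this constant is best possible. A hyperbolic strange attractor is constructed with $n=3$, $k=2$, the Lagrangian being regular near the trapped motions. With $n=9$, $k=2$, exponential loss of volume is obtained for a Lagrangian which is regular everywhere.

## 1. Phase volume for a Lagrangian with values in a Banach space

Let $V=\mathbb R^n$, and let $S$ be a real Banach space of dimension $k$, where $1\le k\le\infty$. Let $F:\mathbb R\times V\times V\to S$ be a $C^\infty$ function of $(t,y,v)$, of period $1$ in $t$. Craven [5, §2] described the stationary points of the $S$-valued integral $\int F(t,y,y')\,dt$ by the equation

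$$\frac{d}{dt}F_v(t,y,y')=F_y(t,y,y')\quad\text{in } L(V,S).\tag{1}$$

(For a constrained problem, $F$ stands for his $F-M\circ H$.) Although (1) has more equations than unknowns when $k>1$, it may still determine exactly one motion for each initial position and velocity. If $k=1$, such a motion obeys Liouville's theorem, so it has no attractor. Is the same true when $k>1$? Theorem 1 gives the law which replaces Liouville's theorem. Theorems 2 and 3 show that volume can be lost as fast as this law permits.

The closest earlier work is of two kinds. Bateman [1] made damped equations variational by adjoining an adjoint equation, and complex Lagrangians have also been used for the damped oscillator (see Dekker [6]). In Bateman's system the adjoint variables regain the volume which the damped ones lose. Vector-valued symplectic forms were studied by Günther [8]. Blacker [2] attaches such a form to a vector-valued Lagrangian, and shows that the Arnold conjecture and the convexity of the moment map fail for these forms. The loss of volume and its relation to entropy do not appear to have been considered.

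DEFINITION 1. $F$ is *regular* at $(t,y,v)$ if the linear equation

$$F_{vv}[a,\cdot\,]+F_{yv}[v,\cdot\,]+F_{tv}[\,\cdot\,]=F_y[\,\cdot\,]\tag{2}$$

has exactly one solution $a=G(t,y,v)\in V$.

For $k=1$ this says that $F_{vv}$ is invertible. In general it implies that the symmetric form $g=F_{vv}$ is injective as a map $V\to L(V,S)$. On an open set of regular points $G$ is smooth, as is seen by applying a left inverse of $g$ to (2), and there (1) reduces to $y''=G(t,y,y')$.

DEFINITION 2. A non-empty compact set $N\subset V\times V$ is *confined* if each solution with $(y(0),y'(0))\in N$ remains in an open set of regular points for $0\le t\le1$, and has $(y(1),y'(1))\in N$. The *period map* $\phi:(y(0),y'(0))\mapsto(y(1),y'(1))$ is then a smooth embedding near $N$. If $\phi(N)\subset\operatorname{int}N$, then $N$ is a *trapping region*.

In this section $N$ is confined, and

$$r=\max\{1,\min(k,n-1)\}.$$

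For a linear map $T$ with singular values $\sigma_i$, write $\|\wedge T\|=\prod_i\max(1,\sigma_i)$. This is the largest norm of an exterior power of $T$.

Four lemmas are needed for Theorem 1. The first is the classical scalar computation (see [4]), which is unchanged for vector values.

LEMMA 1. *Let $\vartheta=F_v[dy]$ at $t=0$, and let $\omega=d\vartheta$. Then, near $N$, $\phi^*\omega=\omega$, and*

$$\omega\big((\xi,\xi'),(\eta,\eta')\big)=g(\xi'-\tfrac12G_v\xi,\ \eta)-g(\eta'-\tfrac12G_v\eta,\ \xi).\tag{3}$$

Proof. For a variation through solutions, (1) gives $\frac d{dt}F_v[\delta y]=\delta F$. Since $F$ is periodic, $\phi^*\vartheta-\vartheta=d\int_0^1F\,dt$, whence $\phi^*\omega=\omega$.

Let $\beta=F_{yv}$, with the $y$-direction as first argument. The left side of (3) equals

$$g(\xi',\eta)-g(\eta',\xi)+\beta(\xi,\eta)-\beta(\eta,\xi).$$

Put $a=G$ in (2), evaluate at $\xi$, and differentiate with respect to $v$ in the direction $\eta$. The third derivatives of $F$ which appear are symmetric in $\xi,\eta$. Antisymmetrizing therefore gives

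$$2\big(\beta(\xi,\eta)-\beta(\eta,\xi)\big)=g(G_v\eta,\xi)-g(G_v\xi,\eta),$$

and (3) follows.

LEMMA 2. *Let $p\in N$, and let $X_1,X_2$ be subspaces of $V\times V$ with $\omega_p(X_1,X_2)=0$. Then $\dim X_1\le r\operatorname{codim}X_2$.*

Proof. By (3) and a linear change of coordinates, assume that $\omega_p=g(\xi',\eta)-g(\eta',\xi)$. This form has no null vector. Let $d=\operatorname{codim}X_2$. The map $x\mapsto\omega_p(x,\cdot)$ embeds $X_1$ in $L((V\times V)/X_2,S)$. So $X_1=0$ if $d=0$, and $\dim X_1\le kd$ otherwise. Also $\dim X_1\le 2n-1$ if $X_2\ne0$. This settles the case $n=1$. It remains to prove that $\dim X_1\le(n-1)d$ when $n\ge2$ and $d\ge1$.

If $d=1$, write $X_2=\{(\eta,\eta'):a(\eta)+b(\eta')=0\}$, where $a,b\in V^*$. Suppose that $a\neq0$; the case $b\ne0$ is similar. For each $(\xi,\xi')\in X_1$ there is $s\in S$ with

$$g(\xi',\cdot)=a(\cdot)s,\qquad g(\xi,\cdot)=-b(\cdot)s.$$

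If $\xi'=0$, then $s=0$, and so $\xi=0$. Thus $(\xi,\xi')\mapsto\xi'$ is injective on $X_1$. It is not onto $V$, since otherwise $g(V,\ker a)=0$ with $\ker a\ne0$. Hence $\dim X_1\le n-1$.

If $d=2$ and $\dim X_1\ge2n-1$, the cases already proved apply with $X_1,X_2$ interchanged. They give $2n-2\le n-1$, which is false. If $d=3$, then $X_2\ne0$, so $\dim X_1\le2n-1\le3(n-1)$. If $d\ge4$, then $2n\le(n-1)d$.

LEMMA 3. *There is a constant $C$ such that, if $p,p'\in N$ and $T$ is a linear map with $\omega_{p'}(T\cdot,T\cdot)=\omega_p$, then*

$$|\det T|\ge C^{-1}\|\wedge T\|^{1-r}.$$

Proof. By Lemma 2, and the compactness of $N$ and of the Grassmannians, there is $\delta>0$ with the following property. If $p\in N$ and $\dim X_1>r\operatorname{codim}X_2$, then $\|\omega_p(x_1,x_2)\|\ge\delta$ for some unit vectors $x_i\in X_i$. Choose $C_0\ge1$ with $\|\omega\|\le C_0\delta$ on $N$.

The map $T$ is invertible, because $\omega_p$ has no null vector. For $\tau\ge0$, let $X_1$ be spanned by the singular vectors of $T$ with $\sigma_i<e^{-\tau}/C_0$, and $X_2$ by those with $\sigma_i\le e^\tau$. For unit vectors $x_i\in X_i$,

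$$\|\omega_p(x_1,x_2)\|\le C_0\delta\,|Tx_1|\,|Tx_2|<\delta.$$

Consequently

$$\#\{i:\sigma_i<e^{-\tau}/C_0\}\le r\,\#\{i:\sigma_i>e^\tau\}.$$

Integration over $0\le\tau<\infty$ gives $\sum\log^+\frac1{C_0\sigma_i}\le r\sum\log^+\sigma_i$. Therefore

$$\log|\det T|=\sum\log^+\sigma_i-\sum\log^+\frac1{\sigma_i}\ge(1-r)\log\|\wedge T\|-2n\log C_0 .$$

LEMMA 4. (Burguet [3], using the theory of Yomdin [11]). *Let $\Psi$ be a $C^\infty$ map of a compact manifold into itself. For Lebesgue almost every $p$, the measures $m^{-1}\sum_{j<m}\delta_{\Psi^jp}$ have a weak-\* cluster point whose entropy is at least $\limsup_m m^{-1}\log\|\wedge D\Psi^m(p)\|$.*

THEOREM 1. *Let $N$ be confined, and let $h_{\rm top}$ be the topological entropy of $\phi|_N$.*

(a) *For each Borel set $B\subset N$ of positive volume,*

$$\liminf_{m\to\infty}\frac1m\log\operatorname{vol}\phi^m(B)\ \ge\ -(r-1)\,h_{\rm top}.\tag{4}$$

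(b) *For almost every $p\in N\setminus\bigcap_j\phi^j(N)$, $\ \|D\phi^m(p)\|\to\infty$.*

(c) *If $n\le2$ or $k=1$, then $\phi$ preserves a positive continuous density near $N$, and $N$ is not a trapping region.*

REMARKS. By (4), exponential loss of volume requires positive entropy. So a smooth periodic system whose motions in a trapping region converge exponentially to a cycle, or to a quasi-periodic torus, has no Lagrangian of the present kind, whatever the space $S$.

By (b), even arbitrarily slow attraction forces sensitive dependence on the initial data. Whether a trapping region can have zero entropy is not decided here.

Proof. (a) Using a cut-off function, choose a smooth map of the sphere $(V\times V)\cup\{\infty\}$ into itself which equals $\phi$ near $N$. For $p\in N$ the cluster points in Lemma 4 are invariant measures on $N$, so their entropy is at most $h_{\rm top}$. By Lemmas 1, 3 and 4,

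$$\liminf_m m^{-1}\log|\det D\phi^m(p)|\ge-(r-1)h_{\rm top}$$

for almost every $p\in N$. Since $\phi$ is injective, $\operatorname{vol}\phi^m(B)=\int_B|\det D\phi^m|$. Multiply this by $\exp\big(m(r-1)h_{\rm top}+m\varepsilon\big)$, where $\varepsilon>0$. By Fatou's lemma the product tends to infinity, which proves (4).

(b) Let $B=N\setminus\phi(N)$. The sets $\phi^m(B)$ are disjoint, so $\sum_m\int_B|\det D\phi^m|\le\operatorname{vol}N$. Hence $\det D\phi^m\to0$ almost everywhere on $B$, and so almost everywhere on $\bigcup_j\phi^j(B)=N\setminus\bigcap_j\phi^j(N)$. Now apply Lemma 3.

(c) Let $\rho=\sup\{|\det(s^*\circ g)|:s^*\in S^*,\ \|s^*\|\le1\}$, which is continuous. By (3), $(s^*\circ\omega)^n=\pm n!\det(s^*\circ g)\,dy\,dv$. So the density $\rho$ is invariant.

It is clearly positive if $k=1$ or $n=1$. If $n=2$ and $\rho(p)=0$, the forms $s^*\circ g$ make up a linear space of forms $\pm a^2$, with $a\in V^*$. Two such forms with independent $a$ have a nonsingular sum. So all are multiples of one, and have a common null vector, contrary to regularity.

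Invariance of $\rho$ gives $\operatorname{vol}(N\setminus\phi(N))=0$. But for a trapping region the open set $\operatorname{int}N\setminus\phi(N)$ is non-empty, since $V\times V$ is connected and not compact.

## 2. A strange attractor

In this section $r\ge2$, $S=\mathbb R^r$ and $n=r+1$. A dot denotes $\partial/\partial t$. The attractor is first described by a map. Two lemmas then allow this map to be realized as a period map.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and for $\theta\in\mathbb T$ let $c(\theta)=(\cos\theta,\sin\theta,0,\dots,0)\in S$. Let $P=\mathbb T^2\times L(\mathbb R^2,S)$, with points $(\theta,z)$, and write $z_i=z(e_i)$. The $S$-valued form $\vartheta=z\,d\theta$ is the canonical form of [8], and $d\vartheta$ has no null vector.

Let $A(\theta_1,\theta_2)=(-\theta_2,3\theta_1)$. For $\varepsilon>0$, choose $U:\mathbb T^2\to S$ with $dU=6\varepsilon\,c(\theta_1)\,d\theta_1$. Define

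$$f(\theta,z)=\big(A\theta,\ (z+dU(\theta))A^{-1}\big).$$

In coordinates,

$$f(\theta_1,\theta_2,z_1,z_2)=\big(-\theta_2,\ 3\theta_1,\ -z_2,\ \tfrac13z_1+2\varepsilon c(\theta_1)\big).\tag{5}$$

Then $f$ maps $R=\{|z_1|\le5\varepsilon,\ |z_2|\le4\varepsilon\}$ into its interior. The same holds for $R'=\{|z_1|\le4.9\varepsilon,\ |z_2|\le3.9\varepsilon\}$. Also $|\det Df|=3^{1-r}$.

Let $f_\lambda$ denote $f$ preceded by the shift $z_1\mapsto z_1+\lambda c(\theta_1)$. Then

$$f_\lambda\text{ is an embedding of }R\text{ whenever }\lambda\ge-\varepsilon/10.\tag{6}$$

Indeed, for two distinct points with the same image, the coordinates $\theta_1$ differ by $\pm2\pi/3$. Their coordinates $z_1$ are then at distance $(6\varepsilon+\lambda)\sqrt3>10\varepsilon$.

By (5), $f^2$ is the product of two solenoid maps (Smale [10]) of degree $-3$, acting on $(\theta_1,z_1)$ and on $(\theta_2,z_2)$. So $\bigcap_m f^m(R')$ is a hyperbolic attractor, the product of two solenoids, and $f|_{R'}$ has entropy $\log3$.

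LEMMA 5. *Let $P_0\subset P$ be open. Let $q_t:P_0\to V$ and $W_t:P_0\to S$ be smooth families, with $t$ in an open interval. Suppose that each $j_t=(q_t,\dot q_t)$ embeds $P_0$ in $V\times V$, and that*

$$\vartheta+dW_t=\pi_t\,dq_t\tag{7}$$

*for some $\pi_t:P_0\to L(V,S)$. Define $F(t,j_t(p))=\dot W_t(p)$. Then $F$ is regular on its open domain, and its solutions are the curves $t\mapsto q_t(p)$.*

Proof. Since $q_t$ is a submersion, $\pi_t$ is smooth. Differentiating (7) in $t$ gives $d\dot W_t=\dot\pi_t\,dq_t+\pi_t\,d\dot q_t$. That is, $F_y=\dot\pi_t$ and $F_v=\pi_t$. So the given curves satisfy (1), and (2) is solvable at each point.

If $F_{vv}[a,\cdot]=0$, then the vector $(0,a)$ annihilates both $d\pi_t$ and $dq_t$. It is therefore a null vector of $d\vartheta=d\pi_t\wedge dq_t$, so $a=0$.

The following case of the immersion theorem of Smale, Hirsch and Gromov will be used (see [7, §7.2]). Let $M$ be a connected, non-compact, parallelized $n$-manifold without boundary.

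(I) Two immersions $M\to\mathbb R^n$ are homotopic through immersions if their derivatives are homotopic as maps $M\to GL_n$.

(II) Let $D\subset M$ be compact, with connected complement. An immersion into $\mathbb R^n$ of a neighbourhood of $D$, whose derivative extends to a map $M\to GL_n$, agrees near $D$ with an immersion of $M$.

Let $Q=\mathbb T^2\times\mathbb R^{r-1}$, with points $(\zeta,b)$, and let $\kappa(\zeta,b)=(A\zeta,b)$. Let $\iota$ embed $Q$, preserving orientation, as a tubular neighbourhood of a torus of revolution in $\mathbb R^3\subset V$, with $\zeta_1,\zeta_2$ the usual angles.

Put $\alpha=\pi/(2\sqrt3)$. Let $Y$ be the vector field on $Q$ whose $\zeta_1$-component is $0$, and whose $(\zeta_2,b)$-component is $\alpha c(\zeta_1)\in\mathbb R^r$. Let $\psi_\sigma$ be its flow.

LEMMA 6. *There is a smooth family of immersions $\iota_t:\mathbb T^2\times\{|b|<1\}\to V$, for $t\le\frac34$, such that*

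(i) *$\iota_t=\iota$ for $t\le\frac14$, and $\iota_t=\iota\kappa\psi_{t-3/4}$ for $t$ near $\frac34$;*

(ii) *for each $t$, the map $\zeta\mapsto(\iota_t(\zeta,0),\dot\iota_t(\zeta,0))$ is injective.*

Proof. For $n\ge3$, $\pi_1(GL_n^+)=\mathbb Z/2$ and $\pi_2(GL_n^+)=0$. So a map $Q\to GL_n^+$ is determined up to homotopy by its classes on the two coordinate circles. For $D\iota$ both classes are non-zero, since the coordinate frame makes one full turn along each circle. The same is true of $D(\iota\kappa)$, since $\det A>0$, $Ae_1=3e_2$ and $Ae_2=-e_1$.

By (I) there is a family of immersions satisfying (i), with the second formula valid on some interval $[t_1,\frac34]$, where $\frac14<t_1<\frac34$. Property (ii) is clear for $t\le\frac14$. It also holds on $[t_1,\frac34]$. There the position and velocity together determine $c(\zeta_1)$, hence $\zeta_1$; and $\kappa\psi_\sigma$ is injective when $\zeta_1$ is fixed.

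Choose an embedding $e:\mathbb T^2\to\mathbb R^4$, and a smooth function $\rho(t)\ge0$ which is positive exactly on $(\frac14,t_1)$. Add to $\iota_t$ the term

$$\rho(t)(L_0+tL_1)e(\zeta),\qquad L_0,L_1\in L(\mathbb R^4,V).$$

The triples $(t,\zeta,\tilde\zeta)$ with $\rho(t)>0$ and $\zeta\ne\tilde\zeta$ form a manifold of dimension $5$. For each triple, equality of both positions and velocities imposes $2n\ge6$ independent affine conditions on $(L_0,L_1)$. The pairs $(L_0,L_1)$ which violate (ii) are thus the smooth image of a manifold of smaller dimension, and form a null set. Choose a pair outside this set, so small that the maps remain immersions for $|b|\le1$.

THEOREM 2. *Let $r\ge2$, $V=\mathbb R^{r+1}$ and $S=\mathbb R^r$. There is a $C^\infty$ Lagrangian $F:\mathbb R\times V\times V\to S$, of period $1$, with a trapping region $N$ on which the period map is smoothly conjugate to $f|_{R'}$. In particular, $N$ contains a hyperbolic attractor which is the product of two solenoids, and*

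$$h_{\rm top}=\log3,\qquad\lim_{m\to\infty}\frac1m\log\operatorname{vol}\phi^m(N)=-(r-1)\log3 .$$

REMARK. The case $r=2$ has three degrees of freedom and a complex-valued Lagrangian. By Theorem 1(c), neither dimension can be lowered. Regularity is asserted near the motions starting in $N$, as in Definition 2.

Proof. A motion on $Q$ is constructed first, and then carried to $V$ by the maps $\iota_t$.

*The motion on $Q$.* With $\tau=t-\frac34$, let

$$\ell(t)=3^{-\tau/2}\Big(3^{-1/2}\sin\frac{\pi\tau}2,\ \cos\frac{\pi\tau}2\Big).$$

The vectors $\ell,\dot\ell$ are always independent, and $A\ell(t+1)=\ell(t)$. Also $\ell(\frac34)=e_2$, and the first component of $\dot\ell(\frac34)$ is $\alpha$.

Let $\chi(t)$ be smooth, equal to $0$ for $t\le\frac18$ and to $1$ for $t\ge\frac14$. On $P$ define

$$u=z+\chi(t)\,dU(\theta),\qquad(s,b)=u(\ell(t))\in\mathbb R\times\mathbb R^{r-1},\qquad\zeta=\theta+s\,\ell(t),$$

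$$q^0_t=(\zeta,b),\qquad W_t=\chi U+(\tfrac12s^2,\ sb).$$

At fixed $t$, $\ \vartheta+\chi\,dU=u\,d\theta=u\,d\zeta-(s,b)\,ds$. Hence

$$\vartheta+dW_t=u\,d\zeta+(0,\ s\,db).\tag{8}$$

The map $j_t^0=(q_t^0,\dot q_t^0)$ is a diffeomorphism of $P$ onto $TQ$. For $\dot\zeta=\dot s\ell+s\dot\ell$ determines $s$ and $\dot s$, and then $\theta=\zeta-s\ell$. The relations

$$u(\ell)=(s,b),\qquad u(\dot\ell)=(\dot s,\dot b)-\dot\chi\,dU(\theta)\ell$$

then determine $u$, and so $z$.

Let $\bar q_t,\bar W_t,\bar j_t$ denote $q^0_t,W_t,j^0_t$ formed with $\chi\equiv0$. From $A\ell(t)=\ell(t-1)$ and the definition of $f$,

$$\kappa q_t^0=\bar q_{t-1}\circ f,\qquad W_t=U+\bar W_{t-1}\circ f\qquad(t\ge\tfrac14).\tag{9}$$

*The motion on $V$ for $t\le\frac34$.* Put $q_t=\iota_tq_t^0$ and $j_t=(q_t,\dot q_t)$. Then $j_t=I_t\,j_t^0$, where

$$I_t(q,v)=\big(\iota_t(q),\ \dot\iota_t(q)+D\iota_t(q)v\big).$$

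The map $(t,q,v)\mapsto(t,I_t(q,v))$ is a local diffeomorphism. By Lemma 6 it is injective on the compact set where $-\frac18\le t\le\frac34$, $b=0$ and $v=0$. It is therefore injective on a neighbourhood of that set.

On $R$, the quantities $s,b,\dot s,\dot b$ are $O(\varepsilon)$, and $\iota_t$ does not depend on $\varepsilon$. So $\varepsilon$ may be fixed so small that $j_t$ embeds $R$ for $-\frac18\le t\le\frac34$.

*The motion on $V$ for $t\ge\frac34$.* Choose a smooth function $\sigma_0$ on $[0,\infty)$ with $\sigma_0(\tau)=\tau$ near $0$, with $\sigma_0(\tau)=0$ for $\tau\ge\tau_0$, and with $-\varepsilon/10\le\sigma_0'\le1$. For $0<\delta<1/(8\tau_0)$ put

$$\sigma(t)=\delta\sigma_0\big((t-\tfrac34)/\delta\big),\qquad\iota_t=\iota\kappa\psi_{\sigma(t)},\qquad q_t=\iota_tq_t^0 .$$

This continues $q_t$ smoothly. Write $T\iota$ for the tangent map of $\iota$. For $t\ge\frac34+\delta\tau_0$, (9) gives $j_t=T\iota\circ\bar j_{t-1}\circ f$, which embeds $R$ by (6).

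For the intermediate times, $j_t$ is within $O(\delta)$, in $C^1(R)$, of

$$J_\lambda=T(\iota\kappa)\big(q^0_{3/4},\ \dot q^0_{3/4}+\lambda Y(q^0_{3/4})\big),\qquad\lambda=\dot\sigma(t)\in[-\varepsilon/10,1].$$

At $t=\frac34$ one has $(s,b)=z_2$ and $\zeta_1=\theta_1$, while $z_1$ enters $(\dot s,\dot b)$ through the term $\alpha z_1$. So adding $\lambda c(\theta_1)$ to $z_1$ leaves $q^0_{3/4}$ unchanged, and adds $\lambda Y$ to $\dot q^0_{3/4}$. By (9),

$$J_\lambda=T\iota\circ\bar j_{-1/4}\circ f_\lambda .$$

By (6), these maps form a compact family of embeddings of $R$. Embeddings are open in $C^1(R)$. Hence, for small $\delta$, $j_t$ embeds $R$ at the intermediate times also.

*The Lagrangian.* Since each $\iota_t$ is a local diffeomorphism, (8) implies (7). Lemma 5, with $P_0=\operatorname{int}R$, gives a regular Lagrangian for $-\frac18<t<\frac98$. For $|t|<\frac18$, (9) shows that

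$$j_{t+1}=j_t\circ f,\qquad\dot W_{t+1}=\dot W_t\circ f.$$

Thus $F(t+1,\cdot)=F(t,\cdot)$ on $j_{t+1}(P_0)\subset j_t(P_0)$. So $F$ extends periodically to the union $\Omega$ of the integer translates of its domain, and the period map satisfies $\phi j_0=j_0f$.

Take $N=j_0(R')$. The motions starting in $N$ fill a subset of $\Omega$ which is compact modulo the period. Multiply $F$ by a periodic cut-off function, supported in $\Omega$ and equal to $1$ near that subset. This defines $F$ on all of $\mathbb R\times V\times V$. The remaining assertions follow from the properties of $f$.

COROLLARY. *For every $n\ge3$ and every Banach space $S$ of dimension $k\ge2$, there are a Lagrangian and a confined set $N$ for which $h_{\rm top}>0$ and equality holds in (4) with $B=N$. In particular, no positive continuous density on $N$ is invariant.*

Proof. Apply Theorem 2 with $r=\min(k,n-1)$, and embed $\mathbb R^r$ linearly in $S$. Add to $F$ the term $\frac12(|w'|^2-4\pi^2|w|^2)s_0$, where $w\in\mathbb R^{n-r-1}$ and $0\ne s_0\in S$. The equations separate, and the period map of the new variables is the identity. Take the product of the trapping region with a closed ball.

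REMARK. Explicit dependence on time can be removed, at the cost of one degree of freedom. With $F$ as in Theorem 2 and $0\ne s_0\in S$, let

$$\tilde F=\tau'F(\tau,y,y'/\tau')+\tfrac12\tau'^2s_0\qquad(\tau\in\mathbb R/\mathbb Z,\ \tau'>0).$$

The integral of the first term is invariant under reparametrization. So, where $F$ is regular, the equations of $\tilde F$ are exactly $d^2y/d\tau^2=G$ and $\tau''=0$. The energy $\frac12\tau'^2s_0$ is conserved, and each of its levels contains a suspension of the attractor.

## 3. A Lagrangian which is regular everywhere

In Theorem 2 the Lagrangian is singular away from the trapped motions. With more degrees of freedom, exponential loss of volume occurs with no singular point at all. The construction uses Bateman's Lagrangian [1], with an adjoint variable taking values in $S=\mathbb R^2$. The functions $c$ and $\chi$ are those of §2. Let

$$\Sigma(\theta,z,\nu)=\big(3\theta,\ \tfrac13z+c(\theta),\ \nu\big),\qquad N_0=\{(\theta,z,\nu)\in\mathbb T\times S\times\mathbb R^{15}:|z|\le2,\ |\nu|\le\delta\}.$$

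Since $\sqrt3>\frac43$, $\Sigma$ embeds $N_0$ in itself. It has Jacobian $\frac13$ and entropy $\log3$.

THEOREM 3. *There is a $C^\infty$ Lagrangian $F:\mathbb R\times\mathbb R^9\times\mathbb R^9\to\mathbb R^2$, of period $1$ and regular at every point, with a confined set $N$ on which the period map is smoothly conjugate to $\Sigma|_{N_0}$, for some $\delta>0$. In particular, $N$ has non-empty interior, and $\operatorname{vol}\phi^m(N)=O(3^{-m})$.*

REMARK. The set $N$ is not a trapping region, since $\nu$ is conserved; each level of $\nu$ in $N$ contains a solenoid attractor. Solutions starting outside $N$ are not asserted to exist for all time.

Proof. Let $E=\mathbb R^3\times L(\mathbb R^3,S)\cong\mathbb R^9$, with points $(x,p)$. For smooth functions $\Gamma(t,x,x')\in\mathbb R^3$ and $\Lambda(t,x,x')\in S$, consider

$$F_0=p'x'+p\,\Gamma+\Lambda=\frac d{dt}(px')-p\,(x''-\Gamma)+\Lambda .\tag{10}$$

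Variation of $p$ gives exactly $x''=\Gamma$. Variation of $x$ gives an equation in $L(\mathbb R^3,S)$ which then determines $p''$ uniquely. So $F_0$ is regular everywhere.

A local diffeomorphism $\Phi$ of $\mathbb R^3$ lifts to $\hat\Phi(x,p)=(\Phi(x),\ p\,D\Phi(x)^{-1})$. The last expression in (10) shows that, when $\Lambda=0$, the pull-back of $F_0$ by $\hat\Phi$ has the same form. In it, $\Gamma$ is replaced by the pulled-back second-order equation $\Phi^*\Gamma$.

*The choice of $F_0$.* Let $D\subset\mathbb R^3$ be a solid torus of revolution about the unit circle $K$, with coordinates $\theta\in\mathbb T$ and $w\in\mathbb R^2$, $|w|\le1$. The derivative of $(\theta,w)\mapsto(3\theta,w)$ has class $3-1=0$ in $\pi_1(GL_3^+)=\mathbb Z/2$. By (II), this map agrees near $D$ with a local diffeomorphism $\Phi:\mathbb R^3\to\mathbb R^3$.

Let $\gamma=\log3$. Choose $\Gamma_0(x,x')$ so that, over $D$, it represents the equations

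$$\theta''=-\gamma\theta',\qquad w''=-4\pi^2w.$$

Put $\Gamma=(1-\chi)\Gamma_0+\chi\,\Phi^*\Gamma_0$, which equals $\Gamma_0$ over $D$. Let $Z:\mathbb T\to S$ have derivative $-3\gamma c$. Put $\Lambda=\dot\chi(t)\Lambda_0(x,x')$, where $\Lambda_0$ is smooth and equals $Z(\theta+\theta'/\gamma)$ over $D$. Then $F_0$ is independent of $t$ near $t=0$ and near $t=1$, and

$$F_0|_{t=1}=\hat\Phi^*\big(F_0|_{t=0}\big).\tag{11}$$

Over $D$, write $p=\eta\,d\theta+\xi\,dw$. Then

$$F_0=\eta'\theta'-\gamma\eta\theta'+\xi'w'-4\pi^2\xi w+\dot\chi\,Z(\theta+\theta'/\gamma).$$

In a solution, $w$ and $\xi$ are harmonic oscillations of period $1$. Substitution shows that

$$\theta=\theta_0+3^{-t}a_1,\qquad\eta=z+3\chi(t)c(\theta_0)+3^ta_2,$$

with constants $\theta_0\in\mathbb T$, $a_1\in\mathbb R$ and $z,a_2\in S$.

Let $\nu\in\mathbb R^{15}$ consist of $a_1$, $a_2$ and the initial data of $w$ and $\xi$. Then $(\theta_0,z,\nu)$ are coordinates for the initial data. For small $\delta$, the solutions with parameters in $N_0$ stay over $D$.

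Over $D$, $\hat\Phi$ is the map $(\theta,w,\eta,\xi)\mapsto(3\theta,w,\eta/3,\xi)$. So it carries the solution with parameters $(\theta_0,z,\nu)$, near $t=1$, to the solution with parameters $\Sigma(\theta_0,z,\nu)$, near $t=0$.

*A cell on which $\hat\Phi$ is injective.* At $t=1$, the solutions with $\nu=0$ and $|z|\le2$ occupy the set

$$C=\{w=0,\ \xi=0,\ |\eta-3c(\theta)|\le2\}.$$

Since $3\sqrt3>4$, $\hat\Phi$ is injective on $C$.

Let $B\subset\mathbb R^3$ be a closed ball containing $D$ in its interior. Choose a smooth map $\mu:\mathbb R^3\to L(\mathbb R^3,S)$ which equals $3c(\theta)\,d\theta$ on $K$. Add to $\mu$ a term $\rho(x)L(x)$, where $\rho\ge0$ is smooth and vanishes exactly on $K$, and $L$ is affine.

A double point of $\hat\Phi$ on $C\cup\operatorname{graph}\mu$ involves two distinct points $x,\tilde x$ with $\Phi(x)=\Phi(\tilde x)$, not both in $K$. It imposes six independent affine conditions on $L$. If neither point is in $K$, such pairs depend on three parameters. If one is in $K$, the pair and the value of $\eta$ again depend on three parameters. So, as in Lemma 6, for almost every $L$ the map $\hat\Phi$ is injective on the compact set $C\cup\operatorname{graph}(\mu|_B)$. It is then injective on a neighbourhood of that set.

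This neighbourhood contains an open set $O\supset C$ diffeomorphic to $\mathbb R^9$. To obtain it, take over each $x\in\operatorname{int}B$ an open ellipsoid centred at $\mu(x)$, varying smoothly with $x$. Let its semi-axes be small, except for the two in the $\eta$-directions near $K$, which increase to slightly more than $2$ on $K$.

Let $e_1:\mathbb R^9\to O$ be an orientation-preserving diffeomorphism. Then $e_0=\hat\Phi e_1$ is also an orientation-preserving embedding of $\mathbb R^9$ in $E$.

*Passage to a periodic Lagrangian.* Choose $\delta$ and $\tau>0$ so small that, for $|t-1|\le\tau$, the solutions with parameters in $N_0$ lie in a compact set $C_1\subset O$. Consider now the solutions with parameters in $\Sigma(N_0)\subset N_0$. They lie in $C_0=\hat\Phi(C_1)$ for $0\le t\le\tau$, and in $C_1$ for $1-\tau\le t\le1$.

Each $e_i$ can be joined to a diffeomorphism onto $E$, through embeddings whose images contain $C_i$. To see this, take a ball $B_1$ centred at $0$ with $C_i\subset e_i(B_1)$, and a larger concentric ball $B_2$. By the disc theorem [9], $e_i$ agrees on $B_2$ with a diffeomorphism $\tilde e_i:\mathbb R^9\to E$. Compose $e_i$ with radial embeddings which fix $B_1$ and gradually compress $\mathbb R^9$ into $B_2$. Then replace $e_i$ by $\tilde e_i$, and reverse the compression.

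The diffeomorphisms $\tilde e_0,\tilde e_1$ are isotopic, since both preserve orientation. So there is a smooth family of embeddings $e_t$, for $0\le t\le1$, constant near each end, whose images contain $C_0$ for $t\le\tau$, equal $E$ for $\tau\le t\le1-\tau$, and contain $C_1$ for $t\ge1-\tau$. Define

$$F(t,y,v)=F_0\big(t,\ e_t(y),\ \dot e_t(y)+De_t(y)v\big).$$

Regularity is preserved by a time-dependent change of coordinates, so $F$ is regular everywhere. By (11) and $e_0=\hat\Phi e_1$, $F$ is the same function of $(y,v)$ near $t=1$ as near $t=0$. It therefore extends smoothly with period $1$.

The solutions with parameters in $\Sigma(N_0)$ stay in the image of $e_t$, so they give solutions for $F$. Let $N$ be the set of their initial data. Then $N$ is confined, and the period map is smoothly conjugate to $\Sigma|_{\Sigma(N_0)}$, hence to $\Sigma|_{N_0}$.
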